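# A Short Proof of k-fold Inference for Treatment Effects

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lim (2024) fits synthetic control weights to $k$ block averages and uses them in a permutation test for individual treatment effects. His main result is that the test has asymptotically exact size. We give a short, self-contained proof. The weights are handled by a midpoint inequality, and the p-value by an exact identity and the ergodic theorem for a single indicator. No stochastic equicontinuity argument, matrix decomposition or empirical process bound is needed. As printed, the result is false: ties must be excluded, stationarity must be joint, and the penalty cannot vanish arbitrarily fast when the weights are unidentified. We give a counterexample for each point and prove the result with these corrections, for all of Lim's penalties and for fixed or diverging $k$.

**Keywords:** Synthetic Control, Conformal Inference, Linear Factor Model

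**JEL Classification:** C12, C21, C23

## 1 Introduction

With one treated unit and few post-treatment periods, a treatment effect cannot in general be estimated consistently. One can still test it by comparing post-treatment residuals with earlier ones. The synthetic control method of Abadie and Gardeazabal (2003) and Abadie, Diamond, and Hainmueller (2010) supplies such residuals. Ferman and Pinto (2021) showed that, with a fixed number of controls, noise in the objective generally keeps the weights from recovering the treated unit's factor loadings. Averaging over time reduces this noise (Amjad, Shah, and Shen, 2018; Sun, Ben-Michael, and Feller, 2024).

Lim (2024) fits penalized weights to $k$ block averages and inserts them in the moving-block test of Chernozhukov, Wüthrich, and Zhu (2021). His main result, Corollary 3.4, asserts asymptotically exact size under either stationary factors or perfect pre-treatment fit. It rests on his Theorems 1 and 2, about the weights, and his Theorem 4, about the test. We reprove this whole chain.

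Lim deduces his Theorem 4 from Chernozhukov et al. (2021, Theorem 1). That approach, also developed in Chernozhukov, Wüthrich, and Zhu (2018), approximates the entire permutation distribution, using a bounded density and a maximal inequality for mixing sequences. Andrews (2003) uses the ergodic theorem to estimate critical values for stationary ergodic data, and Cao and Dowd (2019) adapt his test to synthetic controls. Related finite-sample bounds are given by Barber and Pananjady (2026) through switch and $\beta$-mixing coefficients, and by Zhai, Cheng, and Wu (2026) under functional dependence with an independently trained predictor. Lim's factors, however, need not be mixing or even ergodic.

Our first contribution is a proof that looks at one threshold at a time. An exact identity (Lemma 3.1) turns a statement about the p-value into the event that one statistic reaches that threshold. We then need only count exceedances, and no distribution function or critical value has to be estimated. The use of the ergodic theorem is Andrews's idea, and comparison with a population quantile is familiar from conformal prediction (e.g. Oliveira, Orenstein, Ramos, and Romano, 2024). Like Lim, we obtain a limit and not a rate.

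Our second contribution is to replace Lim's five-step analysis of the weights by a triangle inequality and a midpoint inequality. This covers every admissible penalty, whereas his closed-form calculations are specific to the ridge. Convexity arguments of this kind go back at least to Hjort and Pollard (1993); see Kato (2009) for objectives with a parameter. For a vanishing penalty we use the classical comparison argument of Tikhonov regularization (Engl, Hanke, and Neubauer, 1996). Table 1 summarizes the changes.

| Step | Lim (2024) | This paper |
|---|---|---|
| Convergence of the objective | Cross-moment bounds, stochastic equicontinuity | One variance bound, triangle inequality |
| Convergence of the weights | Argmin theorem, spectral decompositions, equicontinuity again | Midpoint inequality |
| Vanishing penalty | Singular value decomposition and comparison | Comparison only |
| Size of the test | Chernozhukov et al. (2021, Theorem 1) | Lemma 3.1, ergodic theorem |

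*Table 1: Ingredients of the two proofs.*

Our third contribution is to correct the statement. We cannot prove Corollary 3.4 word for word, because it is false, and we make three changes.

1. The ideal test statistic has no atoms (Example 1).
2. Stationary factors are stationary jointly with the errors (Example 2).
3. When the weights are unidentified, the penalty does not vanish too fast (Example 3).

Lim's argument already relies on all three. The theorem he cites requires a stationary residual and a bounded density, and his final step takes the weights to converge in probability. Our Corollary 3.1 covers every penalty sequence along which they converge to a constant, and gives explicit conditions for this.

**Notations:** The norm $\|\cdot\|$ is Euclidean, and $A\lesssim B$ means $A\le cB$ for a constant $c$ not depending on the sample size. A process called stationary is one strictly stationary infinite sequence whose law does not change with the sample size. Non-stationary factors may form a triangular array, as in Lim's simulations.

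**Structure of Paper:** Section 2 defines the model and the test, Section 3 states the results, and Section 4 gives the counterexamples. The Appendix contains the complete proof and does not use Section 4.

## 2 Model and Test Statistics

### 2.1 Model and Motivation

There are units $j=0,\dots,J+1$ and periods $t=1,\dots,T$, with $T=T_0+T_1$. Only unit $0$ is treated, and only for $t>T_0$.

**Assumption 1** (Factor model). *The observed outcomes are*
$$y_{jt}=c_j+\delta_t+\lambda_t'\mu_j+\varepsilon_{jt}+\alpha_{0t}\mathbb 1\{j=0\},$$
*where $c_j\in\mathbb R$ and $\mu_j\in\mathbb R^F$ are fixed, and $\alpha_{0t}=0$ for $t\le T_0$.*

The null hypothesis is that $\alpha_{0t}=\alpha_t$ for all $t>T_0$. Put $\alpha_t=0$ for $t\le T_0$.

Subtracting unit $J+1$ removes $\delta_t$. Let $Y_{jt},C_j,M_j,u_{jt}$ be $y_{jt},c_j,\mu_j,\varepsilon_{jt}$ minus their values for that unit. Collect $j=1,\dots,J$ into vectors $Y_t,C,u_t$ and an $F\times J$ matrix $M$. Then, for $W\in\mathbb R^J$,
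$$Y_{0t}-\alpha_{0t}-Y_t'W=C_0-C'W+v_t(W),\tag{2.1}$$
where
$$v_t(W):=\lambda_t'm(W)+u_{0t}-u_t'W,\qquad m(W):=M_0-MW.$$

Weights range over a nonempty compact convex set $K\subset\mathbb R^J$; Lim takes a ball of radius $\eta$. There is *perfect pre-treatment fit* if
$$\Phi:=\{W\in K: C'W=C_0,\ MW=M_0\}$$
is nonempty. With stationary errors, the ideal residual $v_t(W)$ is stationary if $W\in\Phi$, or if the factors are stationary jointly with the errors. This lets one argument serve for both cases.

### 2.2 Test Statistic

Let $\Delta:=\lfloor T_0/k\rfloor$. For any series $x_t$, write $\bar x$ for its mean over $1\le t\le T_0$, and $\bar x^s$ for its mean over the block $(s-1)\Delta<t\le s\Delta$. Lim's block objective (BSCM) and its demeaned version (DBSCM) are
$$\widehat Q^B(W):=\frac1k\sum_{s=1}^k\big\{\bar Y_0^s-(\bar Y^s)'W\big\}^2,$$
$$\widehat Q^D(W):=\frac1k\sum_{s=1}^k\big\{\bar Y_0^s-(\bar Y^s)'W-(\bar Y_0-\bar Y'W)\big\}^2.$$

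A *penalty* is a continuous function $f:K\times[0,1]\to[0,\infty)$ such that $f(\cdot,\Lambda)$ is strictly convex for $\Lambda>0$ and $f(\cdot,0)=0$. These are Lim's conditions 1–4. For either objective $\widehat Q$, the estimated weight is
$$\widehat W(\Lambda)\in\arg\min_{W\in K}\{\widehat Q(W)+f(W,\Lambda)\}.$$

Given a weight $W$, form the residuals and their window sums,
$$\hat v_t:=Y_{0t}-\alpha_t-Y_t'W-(\bar Y_0-\bar Y'W),\qquad \widehat S_i:=\sum_{l=1}^{T_1}|\hat v_{i+l}|\quad(0\le i<T),$$
with time read modulo $T$. The post-treatment window is $i=T_0$. The moving-block p-value is
$$\hat p(W):=\hat\beta(\widehat S_{T_0}),\qquad\text{where}\quad\hat\beta(q):=\frac1T\sum_{i=0}^{T-1}\mathbb 1\{\widehat S_i\ge q\}.$$
This is Lim's (3.10), since his factor $T_1^{-1/2}$ does not affect ranks.

## 3 Main Results

**Assumption 2.**

1. *$J$, $F$ and $T_1$ are fixed, $T_0\to\infty$ and $\Delta\to\infty$. The number $k$ may be fixed or diverge.*
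2. *The process $\varepsilon_t:=(\varepsilon_{0t},\dots,\varepsilon_{J+1,t})'$ is stationary with mean zero. For some $p>2$, $\mathbb E\|\varepsilon_t\|^{2+p}<\infty$ and its strong mixing coefficient at lag $\tau$ is $\lesssim\tau^{-p}$.*
3. *$\max_{t\le T}\mathbb E\|\lambda_t\|^2\lesssim1$.*
4. *$\bar\lambda\xrightarrow{p}0$ and $\widehat\Omega:=k^{-1}\sum_s\bar\lambda^s(\bar\lambda^s)'\xrightarrow{p}\Omega_0$, a fixed matrix.*

This is Lim's Assumption 3, less his conditions on $\delta_t$ and on the sample covariance of the errors, which we do not need. The factors may depend on the errors in any way.

### 3.1 Perfect and Imperfect Pre-Treatment Fit

The population objectives are
$$Q^D(W):=m(W)'\Omega_0\,m(W),\qquad Q^B(W):=(C_0-C'W)^2+Q^D(W).$$
For either one, write $\mathcal N:=\arg\min_KQ$, and let $\overline W(\Lambda)$ minimize $Q+f(\cdot,\Lambda)$ over $K$. The next result corresponds to Lim's Theorems 1 and 2. It holds whether or not the fit is perfect.

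**Theorem 1** (Approximation of the weights). *Suppose Assumptions 1 and 2 hold. For both BSCM and DBSCM, and every penalty $f$:*

*(i) For each $\gamma\in(0,1]$,*
$$\sup_{\Lambda\in[\gamma,1]}\|\widehat W(\Lambda)-\overline W(\Lambda)\|\xrightarrow{p}0.$$
*One may take $\gamma=0$ if $CC'+M'\Omega_0M$ (for BSCM) or $M'\Omega_0M$ (for DBSCM) is positive definite.*

*(ii) As $\Lambda\downarrow0$, $\operatorname{dist}(\overline W(\Lambda),\mathcal N)\to0$. For every sequence $\Lambda_T\to0$, $\operatorname{dist}(\widehat W(\Lambda_T),\mathcal N)\xrightarrow{p}0$.*

*(iii) Suppose $f(W,\Lambda)=\Lambda g(W)$, and let $W^g$ minimize $g$ over $\mathcal N$. Then $\overline W(\Lambda)\to W^g$ as $\Lambda\downarrow0$. If $0<\Lambda_T\to0$ and $\widehat Q(W^g)=o_p(\Lambda_T)$, then $\widehat W(\Lambda_T)\xrightarrow{p}W^g$.*

**Remark 1.** For the ridge penalty, $W^g$ is the minimum-norm point of $\mathcal N$. Lim states that limit for every penalty, which Example 4 rules out. For DBSCM he also allows $\gamma=0$ whenever $\Omega_0$ is positive definite, which Example 3 rules out.

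### 3.2 Inference for Treatment Effect

Our analysis of the test rests on the following identity.

**Lemma 3.1.** *For every sample, every weight and every $q\in\mathbb R$,*
$$\hat p\le\hat\beta(q)\quad\Longleftrightarrow\quad\widehat S_{T_0}\ge q.$$

**Definition 3.1.** *Suppose $\{v_t(W)\}$ is stationary. Put $S_i:=\sum_{l=1}^{T_1}|v_{i+l}(W)|$ for $i\ge0$, and let $\mathcal I$ be the $\sigma$-field of shift-invariant events of $\{S_i\}$. We call $W$ **tie-free** if the conditional law of $S_0$ given $\mathcal I$ almost surely has no atoms.*

When $\{v_t(W)\}$ is ergodic, this just says that $S_0$ has a continuous distribution function. Ergodicity is automatic when $MW=M_0$, because the errors are mixing. The condition is weaker than the mixing and bounded density required by Chernozhukov et al. (2021, Theorem 1).

The next result corresponds to Lim's Theorem 4.

**Theorem 2** (Size of the test). *Suppose Assumptions 1 and 2 hold. Let $\widetilde W$ be any estimator with $\widetilde W\xrightarrow{p}\overline W$, a constant. Suppose that either*

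1. *$\{(\lambda_t,\varepsilon_t)\}$ is stationary, or*
2. *$M\overline W=M_0$, as holds when $\overline W\in\Phi$.*

*If $\overline W$ is tie-free, then under the null $\mathbb P(\hat p(\widetilde W)\le\theta)\to\theta$ for every $\theta\in(0,1)$.*

Together the two theorems give the main result, the corrected form of Lim's Corollary 3.4. From here on $\widehat W$, $\widehat Q$ and $\mathcal N$ refer to DBSCM unless stated otherwise.

**Corollary 3.1** (Validity of k-fold inference). *Suppose Assumptions 1 and 2 hold, and that either*

- *(S) $\{(\lambda_t,\varepsilon_t)\}$ is stationary, or*
- *(N) $\Omega_0$ is positive definite and $\Phi\ne\emptyset$.*

*Suppose the points of $\mathcal N$ are tie-free. Let $f$ be any penalty and let $0<\Lambda_T\to0$. Then, under the null,*
$$\mathbb P\big(\hat p(\widehat W(\Lambda_T))\le\theta\big)\to\theta\qquad\text{for every }\theta\in(0,1),$$
*provided that*
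$$\widehat W(\Lambda_T)-w_T\xrightarrow{p}0\quad\text{for some nonrandom }w_T\in K.\tag{3.1}$$
*Condition (3.1) holds in each of the following cases.*

*(a) $\mathcal N$ is a single point, for instance because $M'\Omega_0M$ is positive definite. Here $\Lambda_T\to0$ is unrestricted.*

*(b) $\Lambda_T\ge\gamma_T$, for a certain sequence $\gamma_T\downarrow0$ determined by $f$ and the model.*

*(c) $f=\Lambda g$ and $r_T:=\mathbb E\,\widehat Q(W^g)=o(\Lambda_T)$.*

*In (c), $r_T\to0$ always. Moreover $r_T\lesssim1/\Delta$ under (N), and also under (S) if the autocovariances of $\lambda_t$ are absolutely summable. In those cases $\Delta\Lambda_T\to\infty$ suffices.*

**Remark 2.** Condition (3.1) is not automatic, because $M'\Omega_0M$ is singular whenever $J>F$. The penalty then competes with the noise in selecting a point of $\mathcal N$. The rate in (c) is sharp in the following sense: by Example 3, $r_T=o(\Lambda_T)$ cannot be replaced by $r_T\le c\Lambda_T$ for any $c>0$.

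## 4 Counterexamples

In all four examples the null is true, $J=F=T_1=1$, $k=2$, $c_j=\delta_t=0$, and $K=[-\eta,\eta]$ for an arbitrary $\eta>0$. The penalty is $\Lambda W^2$ except in Example 4. Each example satisfies Lim's Assumptions 1–3. Write $G(z):=\mathbb P(|N(0,1)|\ge z)$.

**Example 1** (Ties). If $\lambda_t=0$ and $\varepsilon_t=0$ for all $t$, then $\hat p=1$, and the rejection probability is zero at every level. □

**Example 2** (Separate stationarity). Let $\varepsilon_{0t}$ be i.i.d. $N(0,1)$ and let the other errors vanish. Take $\mu_0=1/2$, $\mu_1=\mu_2=0$ and $\lambda_t=(-1)^t\varepsilon_{0t}$. The factors are i.i.d., but $v_t$ equals $\varepsilon_{0t}/2$ for odd $t$ and $3\varepsilon_{0t}/2$ for even $t$. Hence
$$\hat\beta(1)\xrightarrow{p}\tfrac12\{G(2)+G(2/3)\}<0.3.$$
Along even $T$, $\mathbb P(\widehat S_{T_0}\ge1)\to G(2/3)>0.5$. By Lemma 3.1, the test of level $0.3$ rejects with probability above $0.5$ for all large even $T$. □

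**Example 3** (A penalty that vanishes too fast). Let $e_{jt}$ be i.i.d. $N(0,1)$. Put $\varepsilon_{jt}=e_{jt}-e_{j,t-1}$ for $j=0,1$, and $\varepsilon_{2t}=0$. Take $T_0=2\Delta$ and $\Lambda_T=\kappa/T_0^2$, for any $\kappa>0$.

Let all loadings be equal, so that the factor cancels and $\Phi=\mathcal N=K$. The choice $\lambda_t=0$ gives case (S). The choice $\lambda_t=1$ for $t\le\Delta$ and $\lambda_t=-1$ afterwards gives case (N), with $\Omega_0=1$. Every weight is tie-free.

The block sums telescope. With $A_j:=2e_{j\Delta}-e_{j0}-e_{jT_0}\sim N(0,6)$,
$$\widehat Q(W)=\frac{(A_0-WA_1)^2}{T_0^2},\qquad\widehat W=\arg\min_{|W|\le\eta}\{(A_0-WA_1)^2+\kappa W^2\}.$$
Thus $r_T=6\Lambda_T/\kappa$. The law of $\widehat W$ does not depend on $T$, and $\widehat W\neq0$ almost surely, although $\overline W(\Lambda)=0$ for all $\Lambda>0$. Comparison with $W=0$ gives $|A_0-\widehat WA_1|\le|A_0|$.

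Put $\hat\sigma^2:=2(1+\widehat W^2)$ and $Z:=(u_{0T}-\widehat Wu_{1T})/\hat\sigma$. Since $\operatorname{Var}(u_{jT})=2$ and $\operatorname{Cov}(u_{jT},A_j)=1$, conditionally on $(A_0,A_1)$ we have
$$Z\sim N\Big(\frac{A_0-\widehat WA_1}{6\hat\sigma},\frac{11}{12}\Big),\qquad\frac{u_{0T}}{\sqrt2}\sim N\Big(\frac{A_0}{6\sqrt2},\frac{11}{12}\Big).$$
The first mean is almost surely strictly smaller in absolute value. A two-sided normal tail increases strictly with the absolute mean, and $u_{0T}/\sqrt2$ is unconditionally standard normal. Therefore
$$\psi(z):=\mathbb P(|Z|\ge z)<G(z)\qquad(z>0),$$
where $\psi$ is continuous and does not depend on $T$.

Now take $q=z\hat\sigma$. The event $|\hat v_t|\ge q$ places $(u_{0t},u_{1t})$ in one of two disjoint random half-planes. Their total $N(0,2I_2)$ measure tends to $G(z)$ in probability, because $\bar v(\widehat W)\xrightarrow{p}0$. The pairs $(u_{0t},u_{1t})$ are i.i.d. along odd $t$ and along even $t$. For i.i.d. points, empirical frequencies converge uniformly over half-planes (Vapnik and Chervonenkis, 1971). Hence $\hat\beta(q)\xrightarrow{p}G(z)$, while $\mathbb P(\widehat S_{T_0}\ge q)\to\psi(z)$.

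By Lemma 3.1, $\limsup\mathbb P(\hat p\le\theta)\le\psi(z)$ whenever $G(z)>\theta$. Letting $z\uparrow G^{-1}(\theta)$ gives, along even $T_0$,
$$\limsup\mathbb P(\hat p\le\theta)\le\psi(G^{-1}(\theta))<\theta\qquad\text{for every }\theta\in(0,1).$$
So exact size for every sequence $\Lambda_T\downarrow0$ fails in both cases of Lim's corollary. □

**Example 4** (The limit depends on the penalty). In the model of Example 3, $Q^B=Q^D=0$, so the minimum-norm minimizer is $0$. The penalty $\Lambda(W-\eta)^2$ gives $\overline W(\Lambda)=\eta$ for every $\Lambda>0$. □

## A Proof of Lemmas

The proofs use two textbook results.

- **Davydov's inequality** (Hall and Heyde, 1980, Corollary A.2). If $X$ and $Y$ are measurable with respect to two $\sigma$-fields with strong mixing coefficient $\alpha$, and $r>2$, then $|\operatorname{Cov}(X,Y)|\le8\alpha^{1-2/r}\|X\|_{L^r}\|Y\|_{L^r}$.
- **The ergodic theorem** (Kallenberg, 2002, Chapter 10). Let $\varphi$ be a square-integrable function of a stationary sequence with invariant $\sigma$-field $\mathcal I$. The average of $\varphi$ over the first $n$ shifts converges to $\mathbb E[\varphi\mid\mathcal I]$ almost surely and in $L^2$.

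### A.1 Auxiliary Lemma

**Lemma A.1.** *Under Assumptions 1 and 2, for both BSCM and DBSCM, $d_T:=\sup_K|\widehat Q-Q|\xrightarrow{p}0$.*

*Proof.* Davydov's inequality with $r=2+p$ bounds the error autocovariances at lag $\tau$ by a multiple of $\tau^{-p^2/(2+p)}$. This is summable because $p>2$, so
$$\mathbb E\Big\|\frac1n\sum_{t=1}^n\varepsilon_t\Big\|^2\lesssim\frac1n.\tag{A.1}$$

Write $m=m(W)$. By (2.1), $\widehat Q(W)=k^{-1}\sum_s(a+m'\bar\lambda^s+\rho_s)^2$, where

- for BSCM, $a=C_0-C'W$ and $\rho_s=\bar u_0^s-(\bar u^s)'W$;
- for DBSCM, $a=0$ and $\rho_s=\bar u_0^s-(\bar u^s)'W-\bar v(W)$.

In both cases $\sup_Kk^{-1}\sum_s\rho_s^2\xrightarrow{p}0$, by (A.1), stationarity of the errors, Markov's inequality and $\bar\lambda\xrightarrow{p}0$. By the triangle inequality in $\mathbb R^k$, $\widehat Q(W)^{1/2}$ is therefore uniformly within $o_p(1)$ of the square root of
$$\frac1k\sum_s(a+m'\bar\lambda^s)^2=a^2+2a\,m'\tilde\lambda+m'\widehat\Omega m,\qquad\tilde\lambda:=\frac1k\sum_s\bar\lambda^s.$$
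The sums $k\Delta\tilde\lambda$ and $T_0\bar\lambda$ differ by fewer than $k$ terms, so $\|\tilde\lambda\|\le2\|\bar\lambda\|+O_p(1/\Delta)=o_p(1)$. The displayed expression thus converges in probability, uniformly on $K$, to the bounded function $a^2+m'\Omega_0m=Q(W)$. □

### A.2 Proof of Lemma 3.1

The function $\hat\beta$ is non-increasing, so $\widehat S_{T_0}\ge q$ implies $\hat p\le\hat\beta(q)$. If $\widehat S_{T_0}<q$, then $\hat p$ counts every window that $\hat\beta(q)$ counts, and window $T_0$ as well. Hence $\hat p>\hat\beta(q)$. □

## B Proof of Theorems

### B.1 Proof of Theorem 1

The argument applies to either objective. Each part uses the fact that a continuous non-negative function on a compact set is bounded away from zero outside any neighborhood of its zero set.

**(i)** Put $L_\Lambda:=Q+f(\cdot,\Lambda)$ and
$$D(V,W,\Lambda):=L_\Lambda(V)+L_\Lambda(W)-2L_\Lambda\Big(\frac{V+W}2\Big).$$
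The point $\overline W(\Lambda)$ minimizes $L_\Lambda$, and $\widehat W(\Lambda)$ minimizes a function within $d_T$ of $L_\Lambda$. So, for all $\Lambda$ at once,
$$D\big(\widehat W(\Lambda),\overline W(\Lambda),\Lambda\big)\le L_\Lambda(\widehat W(\Lambda))-L_\Lambda(\overline W(\Lambda))\le2d_T.$$
On $K\times K\times[\gamma,1]$ the function $D$ is continuous. By strict convexity it is positive unless $V=W$. Lemma A.1 now gives the claim. Under the stated matrix conditions $Q$ itself is strictly convex, so the argument also applies with $\gamma=0$.

**(ii)** Fix $W^*\in\mathcal N$. Comparing penalized objectives and using $f\ge0$ gives
$$0\le Q(\widehat W(\Lambda))-Q(W^*)\le f(W^*,\Lambda)+2d_T.$$
The same bound holds for $\overline W(\Lambda)$ without the term $2d_T$. The function $Q-Q(W^*)$ has zero set $\mathcal N$, and $f(W^*,\Lambda)\to0$ as $\Lambda\downarrow0$. Both claims follow.

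**(iii)** The set $\mathcal N$ is compact and convex, so $W^g$ is unique. Comparing penalized objectives at $W^g$, and using $\widehat Q\ge0$, gives
$$g(\overline W(\Lambda))\le g(W^g),\qquad g(\widehat W(\Lambda_T))\le g(W^g)+\widehat Q(W^g)/\Lambda_T.$$
The function $\max\{\operatorname{dist}(W,\mathcal N),\,g(W)-g(W^g)\}$ is continuous, non-negative, and vanishes only at $W^g$. By these bounds and (ii), it tends to zero at $\overline W(\Lambda)$, and in probability at $\widehat W(\Lambda_T)$. □

### B.2 Proof of Theorem 2

In either case $\{v_t(\overline W)\}$ is stationary, which is all we use of the two cases. Let $S_i$ and $\mathcal I$ be as in Definition 3.1 for $\overline W$.

**Step 1: The residuals are close to the ideal ones.** Write $v_t(W)=X_t'b(W)$, where $X_t:=(\lambda_t',u_{0t},u_t')'$ and $b(W):=(m(W)',1,-W')'$. Under the null, (2.1) gives $\hat v_t=(X_t-\bar X)'b(\widetilde W)$. Hence
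$$|\hat v_t-v_t(\overline W)|\le\|X_t\|\,\|b(\widetilde W)-b(\overline W)\|+\|\bar X\|\,\|b(\widetilde W)\|.$$
Here $\max_t\mathbb E\|X_t\|^2\lesssim1$ and $b(\widetilde W)\xrightarrow{p}b(\overline W)$. Also $\bar X\xrightarrow{p}0$, by (A.1) and Assumption 2.4. Windows with $i\le T_0$ do not wrap around, so Markov's inequality gives
$$\max_{i\le T_0}\mathbb P(|\widehat S_i-S_i|>\xi)\to0\qquad\text{for every }\xi>0.\tag{B.1}$$

**Step 2: Count the exceedances of one threshold.** Fix $\beta\in(0,1)$, and let $q$ be the lower $(1-\beta)$-quantile of the conditional law of $S_0$ given $\mathcal I$. In the ergodic case $q$ is a constant. Because $\overline W$ is tie-free,
$$\mathbb P(S_0\ge q\mid\mathcal I)=\beta,\qquad\mathbb P(S_0=q)=0.$$
Since $q$ is shift-invariant, $\{S_i-q\}$ is stationary. For $i\le T_0$, the indicators $\mathbb 1\{\widehat S_i\ge q\}$ and $\mathbb 1\{S_i\ge q\}$ therefore disagree with probability at most
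$$\mathbb P(|S_0-q|\le\xi)+\mathbb P(|\widehat S_i-S_i|>\xi).$$
Let $T\to\infty$ and then $\xi\downarrow0$. By (B.1), the disagreement probability tends to zero uniformly in $i\le T_0$. There are only $T_1-1$ other windows. Consequently
$$\mathbb P(\widehat S_{T_0}\ge q)\to\beta,\qquad\hat\beta(q)=\frac1T\sum_{i=0}^{T-1}\mathbb 1\{S_i\ge q\}+o_p(1)\xrightarrow{p}\beta,$$
where the last limit is the ergodic theorem.

**Step 3: Apply the identity.** By Lemma 3.1, $\mathbb P(\hat p\le\hat\beta(q))\to\beta$. Since $\hat\beta(q)\xrightarrow{p}\beta$,
$$\liminf\mathbb P(\hat p\le\theta)\ge\beta\quad\text{if }\beta<\theta,\qquad\limsup\mathbb P(\hat p\le\theta)\le\beta\quad\text{if }\beta>\theta.$$
Let $\beta$ tend to $\theta$ from each side. □

## C Proof of Corollary 3.1

Under (N), $\mathcal N=\{W\in K:MW=M_0\}$. So under either (S) or (N), every point of $\mathcal N$ meets the conditions on $\overline W$ in Theorem 2.

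Assume (3.1). By Theorem 1(ii) and compactness, every subsequence of sample sizes has a further subsequence along which $w_T$ converges to some $\overline W\in\mathcal N$. Along it $\widehat W(\Lambda_T)\xrightarrow{p}\overline W$, and the proof of Theorem 2 shows that the rejection probability tends to $\theta$. The whole sequence therefore tends to $\theta$.

It remains to verify (3.1) in the three cases.

**(a)** This is Theorem 1(ii).

**(b)** We diagonalize, as Lim does for his Corollary 3.2. By Theorem 1(i), there are integers $N_1<N_2<\cdots$ such that
$$\mathbb P\Big(\sup_{\Lambda\in[1/n,1]}\|\widehat W(\Lambda)-\overline W(\Lambda)\|>\frac1n\Big)<\frac1n\qquad\text{for }T\ge N_n.$$
Set $\gamma_T:=1/n$ for $N_n\le T<N_{n+1}$, and take $w_T:=\overline W(\Lambda_T)$.

**(c)** Markov's inequality gives $\widehat Q(W^g)=o_p(\Lambda_T)$, so Theorem 1(iii) applies with $w_T:=W^g$.

Finally we bound $r_T$. The process $v_t:=v_t(W^g)$ is stationary and square-integrable, so
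$$r_T=\frac1k\sum_{s=1}^k\mathbb E(\bar v^s-\bar v)^2\le2\,\mathbb E(\bar v^1)^2+2\,\mathbb E(\bar v)^2.$$
Its averages converge in $L^2$ by the ergodic theorem. The limit is zero because $\bar v\xrightarrow{p}0$. Hence $r_T\to0$.

Under (N), $v_t=u_{0t}-u_t'W^g$, and (A.1) gives $r_T\lesssim1/\Delta$. Under (S), the same $L^2$ argument shows that $\mathbb E\lambda_t=0$. If the autocovariances of $\lambda_t$ are absolutely summable, then (A.1) also holds for $\lambda_t$, and again $r_T\lesssim1/\Delta$. □
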